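# Embedding Dimension of Siamese Graph Neural Networks for the Quadratic Assignment Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A siamese graph neural network (GNN) aligns two graphs by embedding their nodes separately in $\mathbb R^d$ and solving a linear assignment problem on the inner products. By the approximation theorem of Azizian and Lelarge, this method can solve the Quadratic Assignment Problem (QAP) exactly on graphs whose nodes are distinguished by the Weisfeiler-Lehman test, provided $d$ is large enough. We determine how large. Dimension one aligns isomorphic graphs. Graphs with $n$ nodes that differ in $r$ edges need dimension $n^{\Theta(r)}$ for $2\le r\le n^{1-\eta}$, even if $n^{1-\eta}$ disagreements are tolerated. On sparse graphs, the best approximation ratio for the number of disagreements is $n/\log(2d)$, up to a factor $O(\log n)$. For the exact QAP with polynomially bounded weights, the dimension must be $2^{\Omega(n^2)}$, which is close to a table of all inputs. The lower bounds are unconditional and hold for encoders of any depth, width and tensor order.

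## 1 Introduction

An equivariant GNN turns a graph into one vector per node. What can be done with these vectors depends on the functions the network can express and on the number of coordinates it returns. This paper is about the second resource.

**Approximation results for GNNs.** Azizian & Lelarge (2021) prove that message passing GNNs (MGNN) and folklore GNNs (FGNN) approximate every continuous equivariant function compatible with the corresponding Weisfeiler-Lehman test. Their application is the QAP, which they treat with the siamese method of Nowak et al. (2018), and a more expressive encoder gives them much better alignments. They leave open how the sizes of the embeddings must grow with the number of nodes.

**Limits of the siamese method.** We ask how far better encoders can take this method at a given output dimension. The similarity matrix of a single pair of graphs has rank at most $n$, so one might expect $d=n$ to suffice. However, a graph is embedded before its partner is known. We show that each additional unit of noise multiplies the required dimension by a power of $n$. This happens on graphs where MGNNs are already universal, so a higher tensor order cannot help.

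**Main idea.** Our hard graphs contain two special nodes, and an alignment must decide whether to exchange them. A siamese network makes this decision through the sign of an inner product. We arrange that moving one edge is a step in a strong expander on isomorphism classes, while the wrong decision is expensive. We then show that low-dimensional inner products cannot have the right sign along all edges of such an expander.

**Outline and contribution.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the results and proves the upper bounds. Section 5 states the general theorem behind our lower bounds for simple graphs. The remaining proofs are in the appendix.

## 2 Related work

The closest limitation we know for siamese alignment concerns separating power: nodes that the encoder cannot distinguish cause errors (Lagesse & Lelarge, 2025, Thm. C.1). That obstruction is absent from our instances. For separation alone, one-dimensional features suffice (Bravo et al., 2024). Complexity-theoretic and Weisfeiler-Lehman bounds for aligning nearby graphs appear in O'Donnell et al. (2014) and Dahan et al. (2026). They do not constrain the dimension of an arbitrary encoder. To our knowledge, no superpolynomial bound on this dimension was known.

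Sign rank has been used to limit embeddings of relations and of documents (Bhattacharjee & Dasgupta, 2019; Weller et al., 2025). Our main geometric tool is due to Forster (2002). His bound concerns fully specified sign matrices, whereas a promise that two graphs are close specifies very few entries. We handle this by combining his normalization with expander mixing.

The construction borrows several ideas. The parity gadgets come from Cai et al. (1992), and their use for robust isomorphism from O'Donnell et al. (2014). Khot & Naor (2006) used quotients of the hypercube by codes to prove non-embeddability. We also use the codes of Spielman (1996), bias reduction as in Naor & Naor (1993), and the rigid graphs of Goldreich & Wigderson (2021).

### 2.1 Notations: graphs and alignments

Graphs are symmetric $n\times n$ matrices, and are simple unless said otherwise. An *alignment* of $A$ with $B$ is a permutation $\pi$ of $[n]$. The QAP maximizes $Q(\pi)=\sum_{i,j}A_{ij}B_{\pi(i)\pi(j)}$.

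For simple graphs, a *disagreement* is a pair $\{i,j\}$ with $A_{ij}\ne B_{\pi(i)\pi(j)}$, and the *cost* of $\pi$ is the number of disagreements. The cost equals $|A|+|B|-Q(\pi)$, where $|A|$ counts edges, so minimizing it is the same problem. The minimum is the edit distance $\mathrm{dist}(A,B)$.

We write $\log$ for the logarithm in base two. The letters $c,c',C,C_0,C_1,\dots$ denote positive absolute constants.

### 2.2 Definitions: discrete graphs

A graph is *discrete* if color refinement, the Weisfeiler-Lehman test on vertices, gives distinct colors to all its nodes. Such a graph has no nontrivial automorphism. Let $\mathcal D_n$ be the set of discrete simple graphs on $[n]$.

## 3 Siamese GNN definitions

**Definition 1.** An *encoder of dimension $d$* is an equivariant map $\phi$ from a set of graphs to $(\mathbb R^d)^n$. Its *outputs* on $(A,B)$ are the permutations maximizing
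$$S(\pi)=\sum_i\langle\phi(A)_i,\phi(B)_{\pi(i)}\rangle .$$
A guarantee for $\phi$ is required to hold for every output.

Minimizing squared Euclidean distances gives the same outputs, and cosine similarity amounts to normalizing $\phi$. Our lower bounds also hold, with the same proofs, if $A$ and $B$ have different encoders.

**Proposition 2.** *For every encoder $\phi$ on $\mathcal D_n$, there is an MGNN of the same output dimension all of whose outputs are outputs of $\phi$. The same holds for 2-FGNN.*

*Proof.* The stable color of a node determines the colors of its neighbors. Hence two discrete graphs with the same color at each node are equal. Theorem 4 of Azizian & Lelarge (2021) says that, on a compact set, these networks uniformly approximate every continuous equivariant function that agrees on graphs with the same node colors. So they approximate $\phi$. As $\mathcal D_n$ is finite, a sufficiently small perturbation creates no new maximizer. ∎

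## 4 Theoretical results for siamese GNNs

### 4.1 Dimension as a function of the noise

For integers $0\le r\le D$, let $d(n,r,D)$ be the least dimension of an encoder on $\mathcal D_n$ whose outputs have cost at most $D$ whenever $\mathrm{dist}(A,B)\le r$.

**Theorem 3.** *We have $d(n,0,0)=1$ and, for $2\le r\le D\le cn$,*
$$\frac12\Big(\frac{cn}{D}\Big)^{\lfloor r/2\rfloor/3}\ \le\ d(n,r,D)\ \le\ n^{4r}.$$
*The lower bound holds on graphs with at most $C_0n$ edges. For every $r\ge0$, dimension $n^{4r}$ suffices to align optimally all pairs at distance at most $r$.*

Thus $d(n,r,D)=n^{\Theta(r)}$ for $2\le r\le D\le n^{1-\eta}$ and fixed $\eta>0$. Moving a single edge already raises the dimension from $1$ to $\Omega(n^{1/3})$. Changing a small constant fraction of the edges raises it to $2^{\Omega(n)}$.

The lower bound is proved in Appendix C. The upper bound is elementary, and we give it now.

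*Proof of the upper bound.* At most $n^{4r}$ isomorphism classes lie within distance $2r$ of a given class, itself included. We can therefore greedily assign colors $\chi(A)\in[n^{4r}]$ to the classes so that distinct classes within distance $2r$ get distinct colors.

Choose a representative of each class, and let $\ell_A:[n]\to[n]$ be the unique isomorphism from $A$ to its representative. For every two representatives within distance $r$, choose an optimal alignment. Transporting these choices gives alignments $\pi_{AB}$ with $\pi_{BA}=\pi_{AB}^{-1}$.

Fix a large $\Lambda$ and define $\phi(A)_i$ as follows:

- coordinate $\chi(A)$ is $\Lambda\ell_A(i)$;
- coordinate $\chi(B)$ is $\ell_B(\pi_{AB}(i))$ whenever $0<\mathrm{dist}(A,B)\le r$;
- all other coordinates are zero.

This is well defined and equivariant. If $0<\mathrm{dist}(A,B)\le r$, then up to terms independent of $\Lambda$,
$$S(\pi)=\Lambda\sum_i\ell_A(i)\,\ell_A(\pi_{BA}\pi(i))+\Lambda\sum_i\ell_B(\pi_{AB}(i))\,\ell_B(\pi(i)).$$
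By Cauchy-Schwarz, both sums have the unique maximizer $\pi_{AB}$. If $A\cong B$, the leading term is $\Lambda^2\sum_i\ell_A(i)\ell_B(\pi(i))$, whose unique maximizer is the isomorphism. ∎

### 4.2 Approximation ratio

Let $L(n,d)$ be the least $L\ge1$ for which some encoder of dimension $d$ has cost at most $L\cdot\mathrm{dist}(A,B)$ on all $A,B\in\mathcal D_n$ with at most $C_0n$ edges.

**Corollary 4.** *For all large $n$ and all $d\ge1$,*
$$\frac{c'n}{\log(2d)}\ \le\ L(n,d)\ \le\ 1+\frac{Cn\log n}{\log(2d)}.$$

*Proof.* Take $D=\lfloor cn/8\rfloor$ and $r=2\lceil\log d\rceil+4$. If $r\le D$, Theorem 3 gives $d(n,r,D)>d$, so $L(n,d)>D/r$. If $r>D$, this last inequality is trivial.

For the upper bound, align optimally all pairs within distance $r=\lfloor\log d/(4\log n)\rfloor$. Every other pair has distance at least $r+1$, and every alignment costs at most $2C_0n$. ∎

Dimension one achieves ratio $O(n)$. Polynomial dimension therefore gains at most a logarithmic factor, and a constant ratio needs exponential dimension.

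### 4.3 Accuracy and training loss

Siamese networks are usually trained and tested on planted pairs. By equivariance, we may take the planted alignment to be the identity. The *accuracy* is the fraction of nodes fixed by the worst output. The *loss* is the cross-entropy, in nats and averaged over rows, of the row-wise softmax of the similarity matrix.

**Theorem 5.** *For each integer $1\le\rho\le cn/16$, there is a distribution on pairs in $\mathcal D_n$, with $B$ obtained from $A$ by moving at most $\rho$ edges, such that:*

1. *some encoder has accuracy at least $0.99$ on every pair in the support;*
2. *expected accuracy above $0.9$ requires $d\log(2d)\ge c'\rho$;*
3. *in any dimension, node embeddings of norm at most $R$ have expected loss at least $(\ln2-R^22^{-\rho})/3$.*

### 4.4 Weighted graphs

Let $\mathcal W_n$ be the set of symmetric integer matrices with entries of absolute value at most $n^C$ that are discrete when weights are read as colors. Here $C$ is a sufficiently large constant.

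**Theorem 6.** *The least dimension of an encoder that solves the QAP on all pairs in $\mathcal W_n$ lies between $2^{\Omega(n^2)}$ and $2^{O(n^2\log n)}$. The lower bound holds on pairs with a unique optimum.*

## 5 Inner products along an expander

The following statement is independent of graphs. Let $x$ be uniform in $\mathbb F_2^k$, and let $x'=x+y$ with $y$ independent of $x$. Assume that
$$|\mathbb E(-1)^{\xi\cdot y}|\le\lambda\quad\text{for all }\xi\ne0. \tag{1}$$

**Theorem 7.** *Let $u,v:\mathbb F_2^k\to\mathbb R^d$, and suppose that for some $h\ne0$ we have $u(x+h)=-u(x)$ for all $x$. Put $Z=\langle u(x),v(x')\rangle$. Then:*

1. *if $Z>0$ almost surely, then $d\ge1/(2\lambda)$;*
2. *$\mathbb P(Z>0)\le0.51+\lambda(2d)^{Cd}$;*
3. *$|\mathbb EZ|\le\lambda\max\|u\|\max\|v\|$.*

Sparse supports are essential for our application. Suppose every graph of one family were within distance $r$ of every graph of another. Composing three optimal alignments through two fixed graphs would then give cost at most $3r$, using only a fixed labeling of each graph. Such families cannot prove Theorem 3 for $D\ge3r$.

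## 6 Conclusion

Universality of the encoder makes the siamese method complete for the QAP on discrete graphs, but only at very large dimension. We determined the logarithm of that dimension up to a constant factor when $r\le D\le n^{1-\eta}$. Logarithmic gaps remain in Corollary 4 and in the exponent of Theorem 6.

Our bounds concern constructed instances, so they are compatible with good performance on Erdős–Rényi graphs. They do not cover methods that exchange information between the two graphs or refine the assignment afterwards. They show that strong worst-case guarantees at polynomial dimension require some such change to the method.

## A Proof of Theorem 7

We use two published results.

**Isotropic position** (Forster, 2002). Let $U\subset\mathbb R^d$ be finite, with $|U|\ge d$ and any $d$ of its vectors linearly independent. There is an invertible $T$ such that the average of $(Tu)(Tu)^\top/\|Tu\|^2$ over $u\in U$ is $I/d$.

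**Halfspace containers** (Braverman et al., 2021). For finite $U\subset\mathbb R^d$ and $0<\eta\le1/2$, there is a family of $(d/\eta)^{O(d)}$ subsets of $U$ with the following property. The intersection of $U$ with any halfspace is contained in a member having at most $\eta|U|$ additional points.

For functions $f,g$ from $\mathbb F_2^k$ to a Euclidean space, Fourier expansion gives
$$\mathbb E\langle f(x),g(x')\rangle=\sum_\xi\mathbb E(-1)^{\xi\cdot y}\,\langle\hat f(\xi),\hat g(\xi)\rangle .$$
By (1), Cauchy-Schwarz and Parseval,
$$\big|\mathbb E\langle f(x),g(x')\rangle-\langle\mathbb Ef,\mathbb Eg\rangle\big|\le\lambda\max\|f\|\max\|g\|. \tag{2}$$
Since $\mathbb Eu=0$, this proves item 3.

*Item 1.* After projecting on the span of the values of $u$, we may assume $d\le2^{k-1}$. Perturb one vector from each pair $u(x),u(x+h)$ into general position, and keep the other equal to its negative. A small perturbation preserves the strict inequalities $Z>0$.

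Apply Forster's theorem to the chosen vectors. Let $\tilde u$ and $\tilde v$ be $Tu$ and $T^{-\top}v$, normalized to unit length. Then $\mathbb E\tilde u=0$ and $\mathbb E\tilde u\tilde u^\top=I/d$. Moreover, $\tilde Z=\langle\tilde u(x),\tilde v(x')\rangle$ lies in $(0,1]$ almost surely.

Apply (2) to $(\tilde u\tilde u^\top,\tilde v\tilde v^\top)$ and to $(\tilde u,\tilde v)$. Since $\langle I/d,\mathbb E\tilde v\tilde v^\top\rangle=1/d$, we get
$$\frac1d-\lambda\ \le\ \mathbb E\tilde Z^2\ \le\ \mathbb E\tilde Z\ \le\ \lambda .$$

*Item 2.* A similar perturbation makes $u$ injective without decreasing $\mathbb P(Z>0)$. For each $x'$, the set $\{x:\langle u(x),v(x')\rangle>0\}$ has density at most $1/2$. It therefore lies in a container $U_{t(x')}$ of density at most $0.51$, from a family of size $(2d)^{O(d)}$.

Let $f(x)$ be the vector of indicators of the events $x\in U_t$, and let $g(x')$ be the basis vector with index $t(x')$. Then $\mathbb P(Z>0)\le\mathbb E\langle f(x),g(x')\rangle$ and $\langle\mathbb Ef,\mathbb Eg\rangle\le0.51$. Now apply (2). ∎

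## B The hard graphs

### B.1 Known results and a small-bias circuit

A *circuit* is a sequence of wires: $k$ inputs followed by gates. Each gate is the sum over $\mathbb F_2$ of one or two distinct earlier wires, which are said to *feed* it. On input $\xi\in\mathbb F_2^k$, wire $e$ carries $c_e\cdot\xi$ for some vector $c_e\in\mathbb F_2^k$.

**Linear-size codes** (Spielman, 1996). There is $\delta>0$ such that, for every $k$, a circuit with $O(k)$ wires encodes a binary linear code of dimension $k$, length $O(k)$ and relative distance at least $\delta$.

**Robustly self-ordered graphs** (Goldreich & Wigderson, 2021). There are constants $\Delta,\gamma>0$ such that, for every $N$, some graph $\Gamma$ with between $N$ and $O(N)$ nodes has the following properties. Its degrees are at most $\Delta$. Every alignment of $\Gamma$ with itself that moves $m$ nodes costs at least $\gamma m$.

**Lemma 8.** *For $k\ge1$ and $0<\varepsilon\le1$, there is a circuit with $k$ inputs and at most $C_1k\varepsilon^{-2}\log(2/\varepsilon)$ wires, each feeding at most two gates. It has a nonempty set $\mathcal O$ of gates that feed nothing and satisfy*
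$$\Big|\frac1{|\mathcal O|}\sum_{e\in\mathcal O}(-1)^{c_e\cdot\xi}\Big|\le\varepsilon\quad\text{for all }\xi\ne0 .$$

*Proof.* Start from Spielman's circuit. Form a sum of $t$ independent terms, each of which is zero with probability $1/2$ and a uniformly random coordinate of the codeword otherwise. For fixed $\xi\ne0$, the expectation of $(-1)^{\text{sum}}$ lies in $[0,(1-\delta)^t]$. It is at most $\varepsilon/2$ for some $t=O(\log(2/\varepsilon))$.

Take $\lceil8(k+1)/\varepsilon^2\rceil$ independent such sums. By Hoeffding's inequality, the claimed bound fails for some $\xi$ with probability at most $2^{k+1}e^{-(k+1)}<1$.

Each sum takes $O(t)$ gates, and zero can be computed as a wire plus a copy of it. Copy gates reduce the fan-out to two and provide the gates of $\mathcal O$, at the price of a constant factor. ∎

### B.2 Construction

Fix an integer $1\le D\le cn$ and put
$$\varepsilon=\Big(\frac D{cn}\Big)^{1/3},\qquad K=C_3D,\qquad k=\lceil C_4K\log(2/\varepsilon)\rceil .$$
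The integer $C_3$ is chosen first (in Lemma 10), then $C_4$, then $c$. Take the circuit of Lemma 8, and let $N=O(D\varepsilon^{-3})$ be its number of wires.

At most $(3N/K)^K$ vectors are sums of at most $K$ of the $c_e$. For $C_4$ large,
$$3N/K\le6C_1C_4\,\varepsilon^{-2}\log^2(2/\varepsilon)<(2/\varepsilon)^{C_4}\le2^{k/K}.$$
So we can fix $h\in\mathbb F_2^k$ such that
$$h\text{ is not a sum of at most }K\text{ of the vectors }c_e. \tag{3}$$
The inputs carry the basis vectors, so $h$ has more than $K$ nonzero coordinates.

**A linear system.** The variables are the gates and one extra symbol $z$. For a wire $e$, let $V_e$ consist of:

- the gates fed by $e$;
- $e$ itself, if $e$ is a gate;
- $z$, if $e$ is the $i$-th input and $h_i=1$.

Thus $|V_e|\le3$, and each gate belongs to at most three sets $V_e$. For an assignment $w$ of the variables and for $b\in\mathbb F_2^N$, define
$$(Hw)_e=\sum_{v\in V_e}w_v,\qquad s(b)=\sum_eb_ec_e .$$

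The column of $H$ for a gate $g$ is supported on $g$ and the wires feeding it, so $s$ vanishes on this column. These $N-k$ columns are independent by triangularity, and $s$ is onto. They therefore span $\ker s$. The column for $z$ has image $h$, so
$$s(Hw)=w_zh. \tag{4}$$

**The graph $A_b$.** For $b\in\mathbb F_2^N$, we build a graph from four parts.

1. *Classes.* Each variable $v$ has a class of two nodes $(v,0),(v,1)$. Each wire $e$ has a class of nodes $[e,a]$ with $a\in\mathbb F_2^{V_e}$. Join $[e,a]$ to $(v,a_v)$ for each $v\in V_e$. The nodes $(z,0),(z,1)$ are the *hubs*.
2. *Anchors.* Add a robustly self-ordered graph $\Gamma$ on $\Theta(N)$ nodes, called anchors. Give each class two private anchors, joined to all its nodes. Give each wire $e$ a third private anchor, joined to those $[e,a]$ with $\sum_va_v=b_e$. Attach to every anchor twenty pendant paths, with $1,2,\dots,20$ nodes.
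3. *Tails.* Attach to each hub a pendant path with $\lfloor n/4\rfloor$ nodes.
4. *Spine.* Add a path whose first nodes are joined one-to-one to the anchors. Choose its length so that the graph has exactly $n$ nodes.

Parts 1 and 2 have $O(D\varepsilon^{-3})=O(cn)$ nodes. We choose $c$ so that they have at most $n/100$. The spine then has more than twenty nodes and ends in a leaf.

Anchors have degree between $21$ and $\Delta_0=\Delta+29$. Hubs have degree greater than $K$, and we will have $K>\Delta_0+D$. All other degrees are at most $14$. In particular, $A_b$ has at most $C_0n$ edges.

For $e\in\mathcal O$ we have $|V_e|=1$, so changing $b_e$ moves exactly one edge.

The *translation* by $w$ sends $(v,a)$ to $(v,a+w_v)$ and $[e,a]$ to $[e,a+w|_{V_e}]$. It exchanges the tails if $w_z=1$ and fixes all other nodes. It is an isomorphism from $A_b$ to $A_{b+Hw}$.

### B.3 Discreteness and rigidity

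**Lemma 9.** *Every $A_b$ is discrete.*

*Proof.* Color refinement recognizes anchors by their degrees. The end of the spine is the only leaf whose component, after the anchors are deleted, is a path with more than twenty nodes. It therefore gets a unique color. So do, in turn, all spine nodes, all anchors and the nodes of their pendant paths. Every class is then recognized by its anchors.

Consider the gates in reverse order. Suppose that the nodes $(v,0),(v,1)$ have unique colors for every gate $v$ fed by $g$. Exactly one node $[g,a]$ is adjacent to the third anchor of $g$ and to all these nodes $(v,0)$. It gets a unique color, and this separates $(g,0)$ from $(g,1)$.

After all gates have been treated, an input with $h_i=1$ separates the hubs in the same way. Finally, each $[e,a]$ is determined by its neighbors. ∎

**Lemma 10.** *Let $\pi$ align $A_b$ with $A_{b'}$ at cost $D'\le D$. There is an assignment $w$ such that $\pi(z,a)=(z,a+w_z)$ and $Hw$ differs from $b+b'$ in at most $C_2D'$ coordinates. If $b$ and $b'$ differ in at most $D$ coordinates, then $\pi$ fixes both hubs.*

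*Proof.* The constant $C_2$ will depend only on $\Delta$ and $\gamma$. We take $C_3\ge C_2+\Delta_0+2$.

The degrees of a node and of its image differ by at most $D$. Hence $\pi$ maps hubs to hubs, which defines $w_z$.

Call a node *touched* if it belongs to a disagreement. There are at most $2D'$ touched nodes. An untouched node has the same degree as its image, so all but $2D'$ anchors are sent to anchors. Extend this partial map to a permutation of $\Gamma$. Its cost on $\Gamma$ is at most $D'+2\Delta\cdot2D'$, so it moves $O(D')$ nodes. Consequently $\pi$ fixes all but $O(D')$ anchors.

Call a class other than that of $z$ *good* if its anchors are fixed and its nodes are untouched. All but $O(D')$ of these classes are good. A node of a good class is sent to a common neighbor of the first two anchors of the class, of degree at most $14$. It therefore stays in its class.

For a gate variable $v$ with a good class, define $w_v$ by $\pi(v,a)=(v,a+w_v)$. Put $w_v=0$ for the other gates.

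Consider a wire $e$ such that its class and the classes of all gate variables in $V_e$ are good. This excludes $O(D')$ wires. Preservation of the edges at $[e,a]$ forces $\pi[e,a]=[e,a+w|_{V_e}]$. Adjacency to the third anchor is also preserved, so $(Hw)_e=b_e+b'_e$. This proves the first claim.

Under the last hypothesis, $Hw$ has at most $(C_2+1)D\le K$ nonzero coordinates. By (3) and (4), $w_z=0$. ∎

Taking $D'=0$ shows that if $A_b\cong A_{b'}$, then $b+b'=Hw$ for some $w$. Isomorphisms between discrete graphs are unique, so every isomorphism within our family is a translation.

## C Proofs for simple graphs

Let $\rho\ge1$ with $2\rho\le D$. Draw $b$ uniformly. Obtain $b'$ by flipping, in turn, $\rho$ independent uniform coordinates in $\mathcal O$. The identity aligns $A_b$ with $A_{b'}$ at cost at most $2\rho$. The vector $x=s(b)$ is uniform, and by Lemma 8 the pair $x$, $x'=s(b')$ satisfies (1) with $\lambda=\varepsilon^\rho$.

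Let $p_0,p_1$ be the two hubs, or two nodes at the same position in the two tails. For an encoder $\phi$, define
$$u(s(b))=\phi(A_b)_{p_0}-\phi(A_b)_{p_1}.$$
This is well defined. Indeed, two vectors with the same image under $s$ differ by some $Hw$ with $w_z=0$, and the translation by $w$ fixes $p_0$ and $p_1$. A translation with $w_z=1$ exchanges them, so $u(x+h)=-u(x)$.

Theorem 7 therefore applies with $v=u$. If $\pi$ fixes $p_0$ and $p_1$, and $\pi'$ is obtained by exchanging their images, then
$$S(\pi)-S(\pi')=\langle u(x),u(x')\rangle=Z. \tag{5}$$

### C.1 Lower bound of Theorem 3

Take $\rho=\lfloor r/2\rfloor$ and let $p_0,p_1$ be the hubs. Suppose that $\phi$ meets the guarantee defining $d(n,r,D)$. By Lemma 10, every output on $(A_b,A_{b'})$ fixes both hubs. So if $\pi$ is an output, $\pi'$ is not, and (5) gives $Z>0$. Theorem 7 yields
$$d\ge\frac1{2\varepsilon^\rho}=\frac12\Big(\frac{cn}D\Big)^{\rho/3}.\qquad∎$$

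### C.2 Proof of Theorem 5

Take $D=\lfloor cn/8\rfloor$, so that $\lambda\le2^{-\rho}$, and use the distribution above.

*Item 1.* The encoder of Section 4.1 works with any choice of alignments between distinct representatives. Use $r=2\rho$, and choose a planted alignment for each pair of classes occurring in the support. The output on $(A_b,A_{b'})$ is then a composition of translations and has cost at most $2\rho$. By Lemma 10 it fixes the hubs. It therefore moves only nodes of part 1, of which there are at most $n/100$.

*Item 2.* Let $Z_j$ be the variable in (5) for the $j$-th pair of tail nodes. If an output fixes both nodes and $Z_j\le0$, then exchanging them gives another output. So some output misplaces a node of every pair with $Z_j\le0$.

If $2^{-\rho}(2d)^{Cd}\le0.01$, Theorem 7 shows that the expected number of such pairs is at least $0.48\lfloor n/4\rfloor\ge n/10$. Expected accuracy above $0.9$ thus requires $\rho<Cd\log(2d)+\log100$.

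*Item 3.* Keep only the two columns of the $j$-th pair in the softmax, and use $\ln(1+e^{-t})\ge\ln2-t/2$. The two corresponding rows have total loss at least $2\ln2-Z_j/2$. Theorem 7 gives $\mathbb EZ_j\le4R^22^{-\rho}$. There are $\lfloor n/4\rfloor\ge n/6$ pairs and every row has nonnegative loss, which gives the bound. ∎

## D Proof of Theorem 6

For the upper bound, use the encoder of Section 4.1 with a separate color for each isomorphism class. Its dimension is at most $|\mathcal W_n|=2^{O(n^2\log n)}$.

For the lower bound, we make the optimal alignment spell out a long inner product in binary. Let $n$ be large, let $q$ be the power of two in $(n/2,n]$, and put
$$m=\lfloor n/4\rfloor,\qquad\ell=\lceil4\log n\rceil,\qquad t=\lfloor n/(4\ell)\rfloor .$$
Let $x,y\in\{0,\dots,q-1\}^{t\times m}$ have rows $x_i,y_i$. Then $\langle x,y\rangle<n^4\le2^\ell$.

**A quadratic objective.** Introduce a sign $\sigma_v\in\{\pm1\}$ for each $v=(i,j)$ with $i\in[t]$ and $0\le j<\ell$. Define
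$$T_i=\sum_j2^j\,\frac{1-\sigma_{(i,j)}}2,\qquad
\Phi(\sigma)=2\sum_iT_i\langle x_i,y_i\rangle-T_1^2-5n^8\sum_i(T_i-T_1)^2 .$$
The first term is at most $4n^8$, so $\Phi<0$ unless all $T_i$ are equal. If they all equal $T$, then $\Phi=\langle x,y\rangle^2-(T-\langle x,y\rangle)^2$. Hence the unique maximizer has $T_i=\langle x,y\rangle$ for every $i$.

Up to a term independent of $\sigma$,
$$\Phi=\sum_{v<v'}J_{vv'}\sigma_v\sigma_{v'}+\sum_{v=(i,j)}\sigma_v\big(g_v-2^j\langle x_i,y_i\rangle\big).$$
The coefficients $J_{vv'}$ and $g_v$ are polynomially bounded multiples of $1/4$ that do not depend on $x,y$.

**The matrices $A_x$ and $B_y$.** Take a pair of nodes $(v,\pm1)$ for each $v$. At least $n/2$ single nodes remain, and we index $m+3$ of them by $p\in[m+3]$. For $v=(i,j)$ put
$$\alpha_v=(-2^{j+3}x_i,\ 8g_v,\ 1,\ 0),\qquad\beta_v=(y_i,\ 1,\ 0,\ 1).$$
The off-diagonal weights are zero, except for the following.

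| Pair of nodes | Weight in $A_x$ | Weight in $B_y$ |
|---|---|---|
| $(v,a)$ and $p$ | $a\,\alpha_{v,p}$ | $a\,\beta_{v,p}$ |
| $(v,a)$ and $(v',a')$, with $v<v'$ | $4aa'J_{vv'}$ | $aa'$ |

Number the pairs and single nodes $1,2,\dots$. In both matrices, give each node a diagonal weight equal to $\Lambda$ times its number. A permutation that does not preserve the numbers loses at least $\Lambda^2$ on the diagonal. For a large enough $\Lambda=n^{O(1)}$, it is not optimal.

The remaining permutations are the maps $(v,a)\mapsto(v,\sigma_va)$, and they satisfy $Q=32\Phi(\sigma)+\text{const}$. So the optimum is unique. The diagonal and the last two coordinates of $\alpha_v,\beta_v$ make both matrices discrete, and both belong to $\mathcal W_n$.

**The sign matrix.** Let $v_0=(1,\log q-1)$. At the optimum, $\sigma_{v_0}=f(\langle x,y\rangle)$, where $f(s)=1$ if $s\bmod q<q/2$ and $f(s)=-1$ otherwise. Suppose that $\phi$ solves all these instances. Exchanging the images of the two nodes of $v_0$, as in (5), shows that
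$$\big\langle\phi(A_x)_{(v_0,1)}-\phi(A_x)_{(v_0,-1)},\ \phi(B_y)_{(v_0,1)}-\phi(B_y)_{(v_0,-1)}\big\rangle$$
is nonzero and has sign $F_{xy}=f(\langle x,y\rangle)$.

Forster (2002) proves that a real matrix with the signs of an $M\times M$ sign matrix $F$ has rank at least $M/\|F\|$, where $\|\cdot\|$ is the operator norm. Here $M=q^{tm}$.

Since $f(s+q/2)=-f(s)$, the Fourier expansion of $f$ on $\mathbb Z_q$ contains only odd frequencies $a$. By Parseval, its coefficients have absolute sum at most $\sqrt q$. Let $\omega$ be a primitive $q$-th root of unity. An odd $a$ is invertible modulo $q$, so the matrix $(\omega^{a\langle x,y\rangle})_{x,y}$ has orthogonal rows and norm $q^{tm/2}$. Therefore $\|F\|\le q^{(tm+1)/2}$, and
$$d\ge q^{(tm-1)/2}=2^{\Omega(n^2)}.\qquad∎$$
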